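# On the Local Internal Stabilizability of Three or More Diffusively Coupled Analytic Agents: Only Linear Dynamics Stay Canceled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusive coupling cannot internally stabilize linear time-invariant agents that share an unstable pole and its direction. We determine what remains of this obstruction for nonlinear agents. We consider three or more real-analytic agents on a connected graph, near an equilibrium or periodic solution along which each has a controllable and observable linearization. An arbitrarily small excitation through the coupling removes every cancellation except those of exactly linear dynamics, namely common linear factors and common linear symmetries. Locally internally stabilizable periodic motions exist arbitrarily close to the nominal one if and only if no such factor or symmetry is unstable and a recurrence condition holds. The latter is automatic for identical agents at a common hyperbolic equilibrium or on a synchronous hyperbolic cycle. Necessity holds for all causal controllers, and periodic affine edge controllers with a common clock suffice. In particular, generic identical agents can be stabilized within any distance $\varepsilon$ of an exponentially unstable equilibrium, and their best disturbance gain is of exact order $\varepsilon^{-2}$. The criterion fails for two agents.

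*Keywords:* multi-agent systems, nonlinear systems, controller constraints and structure, stability.

## 1. Introduction

In a diffusively coupled multi-agent system, a controller on each edge of a graph reads the difference between the outputs of two agents and applies equal and opposite inputs to them (Arcak, 2007). Neither an absolute measurement nor a net input is available.

Barkai, Mirkin and Zelazo (2022) showed what this restriction costs. If linear time-invariant (LTI) agents share an unstable pole together with an input or output direction, then the coupling cancels that pole and no LTI edge controllers make the loop internally stable. Identical unstable agents always belong to this class. Since nontrivial synchronization of linear agents requires a common internal model (Wieland et al., 2011), synchronization and internal stability are in conflict.

Those authors asked which agents can be internally stabilized by causal edge controllers, and set the nonlinear case aside. Later work in this line treats perturbed agreement trajectories of LTI agents (Barkai and Morărescu, 2026) and synchronization of nonlinear agents that know their own states (Zelazo and Theran, 2026). To our knowledge, the nonlinear stabilizability question has remained open. The following example suggests that its answer differs from the linear one.

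### 1.1. Motivating example

Consider identical inverted pendulums,
$$
\ddot\vartheta_i=\sin\vartheta_i+u_i,\qquad y_i=\vartheta_i. \tag{1}
$$
No diffusive controller stabilizes the upright position. A common load leaves all relative angles at zero, so the pendulums fall together unnoticed.

Now let constant edge torques hold three pendulums at the angles $r$, $-r$ and $0$. Their unstable poles become $\sqrt{\cos r}$, $\sqrt{\cos r}$ and $1$. However small $r\ne0$ is, no pole is common to all three. The coupling has made the agents heterogeneous without outside help.

This does not always work. Two pendulums at $r$ and $-r$ still share a pole. Other agents have the same poles at every equilibrium, and it is not evident whether a more elaborate motion could help them.

### 1.2. Contribution

We identify the cancellations that no small motion can remove, for at least three analytic agents with minimal linearizations on a connected graph. They come only from exactly linear structures, which generalize the input and output directions of a pole (Proposition 3.3).

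This yields a necessary and sufficient condition for local internal stabilizability of periodic motions near a given equilibrium or periodic solution (Theorem 3.1). The agents may be heterogeneous and multivariable. For identical agents, the conclusion of the linear theory is typically reversed:

- Oscillators with an exponentially stable cycle and a nonconstant phase response can be synchronized to any positive tolerance with local internal stability (Corollary 3.2).
- Generic agents can be locally stabilized within any distance $\varepsilon$ of an equilibrium. If it is exponentially unstable, the optimal gain is of order $\varepsilon^{-2}$ (Theorem 4.2). The linear impossibility appears as the limit $\varepsilon\to0$.

Several ingredients have precedents. Linearizing along a deliberately excited loop is the return method of Coron (1992). Inputs that reveal all that can be revealed go back to Sussmann (1979) and Sontag (1992). Related excitation is used for centralized output feedback by Coron (1994) and Andrieu et al. (2024). Signaling through the plant and periodic decentralized feedback are due to Kobayashi et al. (1978), Anderson and Moore (1981), and Khargonekar and Özgüler (1994). The stabilizing effect of inhomogeneous states or parameters is known in physics (Koseska et al., 2013; Montanari et al., 2026). What is new here is the linearity of the irremovable cancellations, the resulting criterion, and the gain law.

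Section 2 sets up the problem and Section 3 contains the main result. Section 4 treats identical agents at an equilibrium, and Section 5 concludes. Two appendices contain the single-agent lemmas and the construction of the edge controllers.

#### Notation

Jacobians are denoted by $\partial$, and $\top$ is the transpose without conjugation. The vector of ones is $\mathbb 1$. A complex-valued function is called analytic if its real and imaginary parts are real analytic. Signals are measurable and locally bounded, and $\|\cdot\|$ is their essential supremum norm. The time shift is $(S_\tau\gamma)(t)=\gamma(t+\tau)$. The letter $c$ denotes positive constants that may change from line to line.

## 2. Problem formulation

Consider $\nu$ agents
$$
\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i), \tag{2}
$$
with $x_i\in\mathbb R^{n_i}$, $n_i\ge1$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. Symbols without an index denote aggregates. The agents are coupled over a graph with incidence matrix $E$ by
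$$
\tilde y=(E^\top\otimes I_p)(y+d_y),\qquad u=(E\otimes I_m)\tilde u+d_u, \tag{3}
$$
where $d=(d_y,d_u)$ is the disturbance. We assume the following.

- **A1.** The graph is connected and $\nu\ge3$.
- **A2.** For $u=0$ there is a $T$-periodic, possibly constant, solution $x^0$. The maps $f_i$ and $h_i$ are analytic for $x_i$ near the orbit of $x_i^0$ and $u_i$ near zero.
- **A3.** The linearization of each agent along $x_i^0$ is controllable and observable on $[0,T]$.

We write $(A_i,B_i,C_i)$ for the linearization along the trajectory under discussion, $\mathcal O$ for the orbit of $x^0$, and $a=x^0(0)$.

By A1, the coupling can generate exactly the *zero-sum* inputs, those with $\sum_iu_i=0$. A *motion* is a trajectory $(x,u)$ of (2) with a zero-sum input. It is *$\varepsilon$-close* if $\sup_t\operatorname{dist}(x(t),\mathcal O)<\varepsilon$ and $\|u\|<\varepsilon$.

A *controller* is any causal map $\tilde y\mapsto\tilde u$. It may be centralized, nonlinear, discontinuous and time-varying. A *regime* $(x^*,u^*)$ is a closed-loop solution on $[0,\infty)$ with $d=0$.

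A regime is *internally stable with gain $g$* if, for all sufficiently small $\|d\|$, the loop started at $x^*(0)$ has a solution on $[0,\infty)$, unique on every interval $[0,t_1]$, and
$$
\|x-x^*\|+\|u-u^*\|\le g\|d\|. \tag{4}
$$

Our positive results need only *periodic affine edge controllers*. On each interval $[k\Theta,(k+1)\Theta)$, the controller of edge $e$ acts by
$$
\tilde u_e(t)=\tilde u_e^*(t)+\int_{k\Theta}^t\kappa_e(t-k\Theta,s-k\Theta)\bigl(\tilde y_e(s)-\tilde y_e^*(s)\bigr)\,ds. \tag{5}
$$
Here $\tilde u_e^*$ and $\tilde y_e^*$ are fixed $\Theta$-periodic signals, and $\kappa_e$ is a bounded kernel of finite rank. The edges share a clock but have no communication channel.

The question is *for which agents there are controllers with internally stable $\varepsilon$-close regimes for every $\varepsilon>0$.*

## 3. The main result

An agent has a *linear factor* $(\lambda,v)$, where $\lambda\in\mathbb C$ and $0\ne v\in\mathbb C^m$, if an analytic function $\varphi_i$ and a constant $b_i$ satisfy
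$$
\partial\varphi_i(x_i)\,f_i(x_i,u_i)=\lambda\varphi_i(x_i)+v^\top u_i+b_i. \tag{6a}
$$
If $\lambda=0$, only the gradient of $\varphi_i$ has to be single valued, as for an angle.

An agent has a *linear symmetry* $(\lambda,w)$, where $0\ne w\in\mathbb C^p$, if an analytic vector field $Z_i$ satisfies
$$
\partial_xf_i\,Z_i-\partial Z_i\,f_i=\lambda Z_i,\qquad \partial h_i\,Z_i=w. \tag{6b}
$$
Both $\varphi_i$ and $Z_i$ may be complex. The identities must hold for all $x_i$ near the orbit of $x_i^0$ and all small $u_i$.

A factor is a coordinate that obeys an LTI equation exactly. A symmetry gives a variation $e^{\lambda t}Z_i(x_i(t))$ that changes the output by $e^{\lambda t}w$, whatever the input.

The agents *share* a factor or a symmetry if all have one with the same pair $(\lambda,v)$ or $(\lambda,w)$. It is *unstable* if $\operatorname{Re}\lambda\ge0$. For LTI agents at the origin, these pairs are the poles with their input and output directions, up to conjugation of $v$. Sharing an unstable one is then the condition of Barkai et al. (2022).

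We need one more notion. A motion $(\bar x,\bar u)$ with period $\bar T$ is *degenerate* if the adjoint equations $\dot q_i=-A_i^\top q_i$ have a nonzero $\bar T$-periodic solution $q$ with
$$
B_1^\top q_1=\dots=B_\nu^\top q_\nu,\qquad \int_0^{\bar T}q^\top\dot{\bar x}\,dt=0. \tag{7}
$$

The main result, proved in §3.2, is the following.

**Theorem 3.1.** *Under A1–A3, the following are equivalent.*

*(i) For every $\varepsilon>0$, some causal controller has an internally stable, $\varepsilon$-close, periodic regime.*

*(ii) For every $\varepsilon>0$, some edge controllers (5) have such a regime and, for some $c,\beta>0$,*
$$
|x(t)-x^*(t)|+|\tilde u(t)-\tilde u^*(t)|\le ce^{-\beta t}|x(0)-x^*(0)|+c\int_0^te^{-\beta(t-s)}|d(s)|\,ds \tag{8}
$$
*whenever $|x(0)-x^*(0)|$ and $\|d\|$ are small enough.*

*(iii) The agents share neither an unstable linear factor nor an unstable linear symmetry, and nondegenerate $\varepsilon$-close periodic motions exist for every $\varepsilon>0$.*

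*Moreover, if the agents share an unstable linear factor or symmetry, then for small $\varepsilon$ no causal controller has an internally stable $\varepsilon$-close regime, periodic or not.*

Estimate (8) also gives a finite $L_2$ gain for disturbances of small amplitude.

We call the second clause of (iii) the *recurrence condition*. It holds whenever $x^0$ itself is nondegenerate, and then (6) alone decides the question. For identical agents with identical $x_i^0$, this covers two basic cases.

- **An equilibrium with invertible Jacobian $A$.** Choose the period so that $e^{A\bar T}-I$ is invertible.
- **A cycle whose Floquet multiplier $1$ is algebraically simple.** The periodic adjoint solutions of an agent are the multiples of one real solution $q_0$. Here $q_0^\top\dot x_1^0$ is a nonzero constant, and $B_1^\top q_0\not\equiv0$ by A3. The first part of (7) makes all $q_i$ equal, and the second makes them zero.

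The function $B_1^\top q_0$ is the *phase response* of the cycle.

**Corollary 3.2.** *Let A1–A3 hold for identical agents with the same nonconstant $x_i^0$. Suppose that the multiplier $1$ is algebraically simple, all other multipliers lie in the open unit disc, and the phase response is not constant. Then (ii) holds.*

*Proof.* An unstable factor gives the adjoint solution $e^{-\lambda t}\partial\varphi_1(x_1^0(t))^\top$, whose image under $B_1^\top$ is $e^{-\lambda t}v$. Hence $e^{\lambda T}$ is a multiplier of modulus at least one. It must equal $1$, so this solution is a complex multiple of $q_0$. Thus $\lambda$ is imaginary and $e^{-\lambda t}v$ is a fixed multiple of a real function. This forces $\lambda=0$ and a constant phase response.

Likewise, an unstable symmetry makes $e^{\lambda t}w$ a multiple of $\dot y_1^0$. Then $\dot y_1^0$ is a nonzero constant, contrary to periodicity. ∎

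In these regimes $|x_i^*-x_j^*|<2\varepsilon$, and (8) holds for all perturbations, including those of the common phase.

**Example 1.** Take van der Pol agents $\ddot y-(1-y^2)\dot y+y=u$ on their exponentially stable cycle. Their companion form gives A3. The components $(\alpha_1,\alpha_2)$ of an adjoint solution satisfy
$$
\dot\alpha_1=(1+2y\dot y)\alpha_2,\qquad \dot\alpha_2=-\alpha_1-(1-y^2)\alpha_2,
$$
and the phase response is $\alpha_2$. If $\alpha_2\equiv1$, the second equation gives $\dot\alpha_1=2y\dot y$, contradicting the first. So Corollary 3.2 applies.

### 3.1. What diffusive coupling cancels

Controllability and observability can be handled together. A *lift* of an agent is a linear system
$$
\dot\zeta_i=\mathcal A_i(x_i,u_i)\zeta_i,\qquad \gamma_i=\mathcal C_i(x_i,u_i)\zeta_i
$$
along its trajectories. We use two lifts:

- the *variational* lift, $(\mathcal A_i,\mathcal C_i)=(\partial_xf_i,\partial h_i)$;
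- the *adjoint* lift, $(\mathcal A_i,\mathcal C_i)=(-\partial_xf_i^\top,\partial_uf_i^\top)$.

By A3, both are observable along $x_i^0$. Three elementary facts will be used repeatedly.

- **F1.** Under a polynomial input, lift outputs are analytic in time.
- **F2.** On a bounded interval, lift outputs (in $L_2$) and their Gramians depend continuously on the initial state and on small inputs (in $L_1$). The nullity of a Gramian therefore cannot increase under small perturbations. An input with values in a compact convex set is an $L_1$ limit of polynomials with values in that set.
- **F3.** For small $\varepsilon$, the controllability and observability Gramians of each agent over unit intervals are uniformly positive definite along $\varepsilon$-close motions. This holds along $x^0$ by A3, F1 and periodicity. It extends to close motions because, by Grönwall's inequality, each unit piece of one is close to a piece of $x^0$.

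For either lift, the *hidden subspace* $\mathcal H(x_0,u,\tau)$ consists of the initial vectors $\zeta$ for which $\gamma_1=\dots=\gamma_\nu$ on $[0,\tau]$, along the trajectory from $x_0$ with input $u$. For the variational lift, these are the variations invisible in $\tilde y$. For the adjoint lift, they are the functionals of the linearized state that zero-sum inputs cannot affect. These two subspaces are what the coupling cancels.

Call $\zeta_i$ *rigid* if the lift output from $(a_i,\zeta_i)$ on $[0,T]$ is the same for all sufficiently small inputs $u_i$. Let $\Gamma_i$ be the space of zero-input outputs of rigid vectors. It is a finite-dimensional space of analytic functions on $\mathbb R$.

Lemma A.1 shows that $\Gamma_i$ is invariant under differentiation and shifts. It also supplies analytic fields $Z_{i,\gamma}$, linear in $\gamma\in\Gamma_i$, such that
$$
\zeta_i(t)=Z_{i,S_t\gamma}(x_i(t))\quad\text{solves the lift and has output }\gamma(t) \tag{9}
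$$
along every trajectory near the orbit with a small input. Put
$$
\Gamma=\bigcap_i\Gamma_i,\qquad \mathcal L(x)=\bigl\{(Z_{i,\gamma}(x_i))_{i=1}^\nu:\gamma\in\Gamma\bigr\}.
$$
By (9), $\mathcal L(x)$ has dimension $\dim\Gamma$ and is hidden along every such trajectory. On it the lift acts as the shift on $\Gamma$, which is a fixed LTI system. The next result says that nothing else has to be hidden.

**Proposition 3.3.** *Let A1–A3 hold. For every $\varepsilon>0$ there are a polynomial zero-sum input $u^\sharp$ on $[0,T]$, with $\|u^\sharp\|<\varepsilon$, and an open neighborhood $V$ of $a$ such that, for both lifts,*
$$
\mathcal H(x_0,u^\sharp,\tau)=\mathcal L(x_0)\qquad\text{for all }x_0\in V,\ 0<\tau\le T.
$$

*Proof.* We may assume that $\varepsilon$ is small enough for (9) to apply on $[0,T]$. Let $\mathcal U$ be the set of zero-sum inputs on $[0,T]$ with $\|u\|<\varepsilon$. Choose $u^\sharp\in\mathcal U$ to minimize the sum, over the two lifts, of $\dim\mathcal H(a,u,T)$. By F2 it can be taken polynomial.

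For $u\in\mathcal U$, let $u^\tau$ equal $u^\sharp$ before time $\tau$ and $u$ afterwards. By F1,
$$
\mathcal H(a,u^\tau,T)\subset\mathcal H(a,u^\sharp,\tau)=\mathcal H(a,u^\sharp,T).
$$
Minimality forces equality for both lifts. Letting $\tau\to0$ and using F2 gives
$$
\mathcal H(a,u^\sharp,T)\subset\mathcal H(a,u,T)\qquad\text{for all }u\in\mathcal U.
$$

Take $\zeta\in\mathcal H(a,u^\sharp,T)$ and an agent $i$. Since $\nu\ge3$, there are two further agents $j$ and $k$. Apply any small input $\hat u$ to agent $i$, apply $-\hat u$ to agent $j$, and leave the others unforced. The lift output of agent $i$ equals that of agent $k$, which does not depend on $\hat u$.

Thus every $\zeta_i$ is rigid. Their outputs coincide, so $\zeta\in\mathcal L(a)$.

By F2, $\dim\mathcal H(x_0,u^\sharp,T)\le\dim\Gamma$ for $x_0$ near $a$. This subspace contains $\mathcal L(x_0)$, so the two are equal. By F1, $T$ can be replaced with any $\tau\in(0,T]$. ∎

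### 3.2. Proof of Theorem 3.1

Clearly (ii) implies (i). Steps 1–3 prove that (i) implies (iii), together with the last assertion of the theorem. In these steps $(x^*,u^*)$ is an internally stable $\varepsilon$-close regime with gain $g$, and $\varepsilon$ is small. By (3),
$$
\sum_i(u_i-u_i^*)=\sum_id_{u,i}.
$$

**Step 1: no shared unstable factor.** Suppose that there is one, and put $z=\sum_i\bigl(\varphi_i(x_i)-\varphi_i(x_i^*)\bigr)$. For a multivalued $\varphi_i$, use the same local branch in both terms. For small $d$, (4) makes $z$ bounded, while (6a) gives
$$
\dot z=\lambda z+v^\top\sum_id_{u,i},\qquad z(0)=0.
$$
Let $\omega=\operatorname{Im}\lambda$. Apply the load $\theta\cos\omega t$, with small $\theta>0$, to an input channel of agent 1 in which $v$ is nonzero. The Laplace transform of $z$ is a nonzero multiple of
$$
\frac{s}{(s-\lambda)(s^2+\omega^2)}.
$$
It has a pole in the open right half-plane or a double imaginary pole. So $z$ is unbounded, a contradiction.

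**Step 2: no shared unstable symmetry.** Suppose that there is one, with $\lambda=\sigma+\mathrm j\omega$. After a common complex scaling, $\operatorname{Re}w\ne0$.

By F3 there is a bounded load $\hat d$ whose restriction to each interval $[k-1,k]$ steers the linearized agent $i$ from zero to $\operatorname{Re}\bigl(e^{\mathrm j\omega k}Z_i(x_i^*(k))\bigr)$. By (6b) and superposition, the linearized response to $\hat d$ is
$$
\xi_i(t)=\rho(t)\operatorname{Re}\bigl(e^{\mathrm j\omega t}Z_i(x_i^*(t))\bigr)+r_i(t),\qquad
\rho(t)=\sum_{1\le k\le t}e^{\sigma(t-k)}\ge\lfloor t\rfloor,
$$
with bounded $r_i$. Hence $C_i\xi_i=\eta+C_ir_i$, where $\eta(t)=\rho(t)\operatorname{Re}(e^{\mathrm j\omega t}w)$ is unbounded and common to all agents. In particular, $\xi$ is unbounded.

Fix $t_1$. On $[0,t_1]$, drive the nonlinear agents by $u^*+\theta\hat d$ and define
$$
d_u=\theta\hat d,\qquad d_{y,i}=\theta\eta-(y_i-y_i^*)=-\theta C_ir_i+o(\theta).
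$$
Set $d=0$ afterwards. Then $\tilde y=\tilde y^*$ on $[0,t_1]$, so by causality this trajectory is the closed-loop solution there.

For small $\theta$ we have $\|d\|\le M\theta$, with $M$ independent of $t_1$. Also $x(t_1)-x^*(t_1)=\theta\xi(t_1)+o(\theta)$. Thus (4) gives $|\xi(t_1)|\le gM$ for all $t_1$, a contradiction.

**Step 3: a periodic regime is nondegenerate.** Suppose that $q\ne0$ is periodic and satisfies (7). The common function $\gamma=B_i^\top q_i$ is nonzero by F3. Apply $d_{u,1}=\theta\gamma$ and no other disturbance. By (4), $z=q^\top(x-x^*)$ is bounded and
$$
\dot z=\theta|\gamma|^2+O(\theta^2)
$$
uniformly in time. For small $\theta>0$, $z$ increases by at least a fixed positive amount in each period. This is a contradiction.

It remains to prove that (iii) implies (ii).

**Step 4: inserting the excitation into a periodic motion.** Fix a small $\varepsilon$, and take $u^\sharp$ and $V$ from Proposition 3.3. Every sufficiently close motion passes through $V$. So, after a time shift, there is a nondegenerate $\varepsilon$-close motion $(\bar x,\bar u)$ with period $\bar T$ and $\bar x(0)\in V$.

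Choose finitely many bounded zero-sum inputs $u^k$ whose linearized responses at time $\bar T$ span those of all zero-sum inputs. For $\tau\ge0$, solve $dx/ds=\mu f(x,u)$ on $[0,\bar T]$ from $x_0$, with
$$
u(s)=\begin{cases}u^\sharp(\mu s),&s<\tau,\\ \bar u(s)+\sum_k\alpha_ku^k(s),&s\ge\tau.\end{cases}
$$
Put $F_\tau(x_0,\alpha,\mu)=x(\bar T)-x_0$. This map and its derivative in $(x_0,\alpha,\mu)$ are jointly continuous in all variables, including $\tau$. Also $F_0(\bar x(0),0,1)=0$.

The derivative of $F_0$ at this point is onto. Indeed, take a vector orthogonal to its range as the terminal value of an adjoint solution $q$. Variation of $x_0$ shows that $q$ is periodic. Variations of $\alpha$ and $\mu$ give the two conditions in (7). So $q=0$.

The implicit function theorem now gives zeros of $F_\tau$ that tend to $(\bar x(0),0,1)$ as $\tau\to0$. Take a small $\tau>0$ and return to the time $t=\mu s$. We obtain an $\varepsilon$-close periodic motion $(x^*,u^*)$ with $x^*(0)\in V$, whose input equals $u^\sharp$ on an initial interval. Let $T^*\ge2$ be a multiple of its period.

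**Step 5: the remaining hidden dynamics are stable.** Let $\Phi$ be the transition matrix of the linearization over $[0,T^*]$. Let $\mathcal N$ be the space of initial variations whose zero-input outputs coincide for all $t\ge0$. Let $\mathcal R$ be the space of variations reachable from zero at multiples of $T^*$ by zero-sum inputs. Both are invariant under $\Phi$.

By Proposition 3.3, $\mathcal N\subset\mathcal L(x^*(0))$ for the variational lift. By (9), $\Phi$ acts on the latter space as $S_{T^*}$ acts on $\Gamma$. Its eigenvalues there are $e^{\lambda T^*}$, where $e^{\lambda t}w$ is an eigenfunction of $d/dt$ in the complexification of $\Gamma$. By Lemma A.2 the agents share the symmetry $(\lambda,w)$, so $\operatorname{Re}\lambda<0$.

An adjoint solution with terminal value $q(T^*)\in\mathcal R^\perp$ has coinciding outputs on $[0,T^*]$. Hence $\mathcal R^\perp=\Phi^\top\mathcal R^\perp\subset\mathcal L(x^*(0))$ for the adjoint lift. The transition matrix of that lift is $\Phi^{-\top}$. Its eigenvalues on this space are $e^{-\lambda T^*}$, where $e^{-\lambda t}v$ lies in the complexification of the corresponding $\Gamma$. By Lemma A.2 the agents share the factor $(\lambda,v)$, so again $\operatorname{Re}\lambda<0$.

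Thus $\Phi|_{\mathcal N}$ and $\Phi^\top|_{\mathcal R^\perp}$ are Schur stable. Lemma B.1 gives (ii). ∎

## 4. Identical agents at an equilibrium

In this section A1–A3 hold, the agents are identical, and $x^0=0$. Let $(A,B,C)$ be the linearization of one agent at the origin. If $A$ is invertible, each small constant input $\bar u$ has a unique equilibrium near zero. We denote the state Jacobian there by $A(\bar u)$.

**Corollary 4.1.** *Let $A$ be invertible. Suppose that no $\lambda$ with $\operatorname{Re}\lambda\ge0$ is an eigenvalue of $A(\bar u)$ for all small $\bar u$. Then (ii) of Theorem 3.1 holds.*

*Proof.* Differentiating (6a) at an equilibrium gives $\partial\varphi_i\,A(\bar u)=\lambda\,\partial\varphi_i$. Similarly, (6b) gives $A(\bar u)Z_i=\lambda Z_i$. These eigenvectors are nonzero because $v,w\ne0$. So there is no unstable factor or symmetry, and $x^0$ is nondegenerate. ∎

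Say that the agent has *moving poles* if the eigenvalues of $A$ are simple and nonzero, and all have nonzero derivatives along some one direction $\bar u$. Corollary 4.1 applies to such agents.

This property and A3 hold for an open dense set of Taylor coefficients of order at most two. Indeed, minimality and simple nonzero eigenvalues are generic. Adding $\theta$ times the product of the state and the first input to the vector field adds $\theta$ to the derivative of every eigenvalue along that input.

The next examples show the roles of the third agent, of oscillating regimes, and of the recurrence condition.

**Example 2.** The unstable pole of (1) depends on the equilibrium, so Corollary 4.1 covers three or more pendulums. For two pendulums, (iii) holds but (i) fails.

To see this, put $z=(\vartheta_1+\vartheta_2)/2$ and $r=(\vartheta_1-\vartheta_2)/2$. Under a common constant load $\theta$,
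$$
\ddot z=\cos r\,\sin z+\theta.
$$
For $\theta=0$, multiply by $z$ and integrate over a period. This shows that $z^*\equiv0$ in every small periodic regime. For $\theta>0$ we then have $z(t)\ge\theta t^2/2$ as long as $|\vartheta_i|<\pi/2$, which violates (4).

**Example 3.** The agent $\ddot y=y+\dot y^3+u$ has the linearization $1/(s^2-1)$ at every equilibrium. Constant offsets therefore never remove the cancellation.

A factor would have the form $\varphi=v\dot y+\psi(y)$, and the coefficient of $\dot y^3$ in (6a) gives $v=0$. A symmetry would have $Z=(w,\lambda w)$ and $w+3\dot y^2\lambda w=\lambda^2w$, which gives $w=0$. By Theorem 3.1, three or more such agents can be stabilized along an arbitrarily small oscillation.

**Example 4.** For $k=2,3$, the agent $\dot y=y^k+u$ linearizes to an integrator. Substitution in (6) shows that it has no factor or symmetry.

For $k=3$, the equilibria $(r,-r,0,\dots,0)$ with $r\ne0$ are nondegenerate motions, so (ii) holds. For $k=2$, we have $\sum_i\dot y_i=\sum_iy_i^2$. The only periodic motion is then zero, and it is degenerate. So the recurrence condition cannot be omitted.

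As the regime approaches the equilibrium, the cancellation reappears at a definite rate. Let $g(\varepsilon)$ be the infimum of the gains in (4), over all causal controllers and all their internally stable $\varepsilon$-close regimes.

**Theorem 4.2.** *In the setting of this section, let $A$ have an eigenvalue with positive real part. Then $g(\varepsilon)\ge c_1\varepsilon^{-2}$ for some $c_1>0$ and all small $\varepsilon$. If the agent also has moving poles, then $g(\varepsilon)\le c_2\varepsilon^{-2}$, and edge controllers (5) achieve this bound at a constant regime.*

The constants depend on the agent and the network. One factor $1/\varepsilon$ is the cost of seeing the common mode, and the other is the cost of moving it.

### 4.1. Proof of Theorem 4.2

All constants below are independent of $\varepsilon$.

**Lower bound.** Take an $\varepsilon$-close regime with gain $g$, and put $e_i=x_i-x_i^*$. While the deviations are at most $\varepsilon$,
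$$
\dot e_i=Ae_i+B(u_i-u_i^*)+r_i,\qquad |r_i|\le c\varepsilon\bigl(|e_i|+|u_i-u_i^*|\bigr), \tag{10}
$$
and $|y_i-y_i^*-Ce_i|\le c\varepsilon|e_i|$.

Let $\Pi$ be the spectral projection of $A$ for the open right half-plane. Let $\xi\ne0$ be a real solution of $\dot\xi=A\xi$ in its range. Let $t_1$ be the first time at which $|\xi|$ reaches $R=|\xi(0)|/\varepsilon$. By scaling $\xi$, we can make $R$ as small as needed.

Choose $K$ with $A+BK$ Hurwitz. On $[0,t_1]$, hold $\tilde u=\tilde u^*$ and define
$$
d_{u,i}=K(e_i-\xi),\qquad d_{y,i}=C\xi-(y_i-y_i^*).
$$
Then $\tilde y=\tilde y^*$, so this trajectory is the closed-loop solution for these signals. Set $d=0$ after $t_1$.

The difference $\Delta_i=e_i-\xi$ satisfies $\dot\Delta_i=(A+BK)\Delta_i+r_i$. Hence, on $[0,t_1]$,
$$
\sup|\Delta_i|\le c\varepsilon R+c\varepsilon\sup|\Delta_i|.
$$
For small $\varepsilon$ this gives $\sup|\Delta_i|\le c\varepsilon R$ and $\|d\|\le c\varepsilon R$. Together with (4), these bounds justify (10) at all times when $R$ is small.

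The vector $z=\sum_i\Pi e_i$ satisfies $|z(t_1)|\ge R$. After $t_1$ the input deviations sum to zero, so (4) and (10) give $|\dot z-Az|\le c\varepsilon g\|d\|$. Since $z$ is bounded and $A$ is antistable on the range of $\Pi$,
$$
R\le|z(t_1)|\le c\varepsilon g\|d\|\le c\varepsilon^2gR.
$$

**Upper bound.** Let $\bar u$ be the direction along which the poles move. Fix $0\ne s\in\mathbb R^\nu$ with $\mathbb 1^\top s=0$, and take the equilibrium with $u_i^*=\varepsilon s_i\bar u$. It is $c\varepsilon$-close, which suffices.

The linearized agents can be diagonalized analytically in $\varepsilon$. Let $\lambda$ be an eigenvalue of $A$, with derivative $\lambda'\ne0$. Its modal coordinates $z\in\mathbb C^\nu$ obey
$$
\dot z=\bigl(\lambda I+\varepsilon\lambda'\operatorname{diag}\{s_i\}+O(\varepsilon^2)\bigr)z+\bigl(I\otimes v^\top+O(\varepsilon)\bigr)u
$$
and contribute $(I\otimes w+O(\varepsilon))z$ to the output. Here $v,w\ne0$ by A3, and all signals denote deviations.

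Write $z=z_{\rm d}+z_{\rm m}\mathbb 1$ with $\mathbb 1^\top z_{\rm d}=0$. Taken over all $\lambda$, the coordinates $(z_{\rm d},z_{\rm m}/\varepsilon)$ and $(z_{\rm d},\varepsilon z_{\rm m})$ define Euclidean norms $|\xi|_{\rm c}$ and $|\xi|_{\rm o}$ of the state $\xi$. They satisfy
$$
|\xi|_{\rm o}\le c|\xi|,\qquad |\xi|\le c|\xi|_{\rm c},\qquad |\xi|_{\rm c}\le\varepsilon^{-2}|\xi|_{\rm o}. \tag{11}
$$

With $\zeta=z_{\rm m}/\varepsilon$ and zero-sum $u$, the equations converge as $\varepsilon\to0$ to
$$
\dot z_{\rm d}=\lambda z_{\rm d}+(I\otimes v^\top)u,\qquad
\dot\zeta=\lambda\zeta+\frac{\lambda'}{\nu}s^\top z_{\rm d}+Du
$$
for some row $D$. A left eigenvector has no $\zeta$ component, because $\lambda's\ne0$. It then cannot annihilate the input matrix, because $v\ne0$. The different $\lambda$ are distinct, so the PBH test shows that the whole limit system is controllable.

With $\zeta=\varepsilon z_{\rm m}$ and $u=0$, the state and relative-output matrices also converge. The limit dynamics are
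$$
\dot z_{\rm d}=\lambda z_{\rm d}+\lambda's\zeta,\qquad\dot\zeta=\lambda\zeta.
$$
An eigenvector has $\zeta=0$, and it is visible because $w\ne0$. Thus the network is uniformly controllable in the norm $|\cdot|_{\rm c}$ and uniformly observable in the norm $|\cdot|_{\rm o}$.

Use the construction of Lemma B.1 with $T^*=2$ and two changes.

1. Form the adjoints $H_e^\dagger$ in the norm $|\cdot|_{\rm o}$, and store vectors in the corresponding coordinates. Then $\sum_eH_e^\dagger H_e$ is uniformly positive definite, so the stored numbers determine $\xi_0$ by a map that is uniformly bounded into that norm.
2. Replace the last stage with one slot that steers $\xi^\sharp$ to zero by an input of size at most $c|\xi^\sharp|_{\rm c}$.

The schedule and the signaling waveforms can be chosen independently of $\varepsilon$, with uniformly bounded decoders.

Consider one cycle of the linearized loop. If $d=0$, the final state is zero, and $|\xi|_{\rm c}+|\tilde u|\le c|\xi_0|_{\rm c}$ throughout.

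If instead $\xi_0=0$, every stored or received number is $O(\|d\|)$. By (11), each edge's version of $\xi^\sharp$ is $O(\varepsilon^{-2}\|d\|)$ in the norm $|\cdot|_{\rm c}$. The same bound follows for the inputs and the state, since the direct effect of $d_u$ in that norm is only $O(\varepsilon^{-1}\|d\|)$.

By superposition, the linearized loop is exponentially stable with gain $O(\varepsilon^{-2})$. For fixed $\varepsilon$, estimate (8) makes the nonlinear remainders $O(\|d\|^2)$. They add at most $1$ to the gain for small enough $\|d\|$. ∎

## 5. Concluding remarks

Under A1–A3, a cancellation by diffusive coupling survives every small excitation only if it comes from a shared linear factor or linear symmetry. The reason is that two agents can excite each other while a third serves as a reference. When no such structure is unstable and the recurrence condition holds, internal stability requires no leader, no absolute sensor, and no difference between the agents.

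The results are local, and the design uses the agent models. The basin of the stabilized regime need not contain a neighborhood of $x^0$. For example, Corollary 4.1 covers $\dot y_i=y_i+y_i^2+u_i$, yet every motion with $\sum_iy_i(0)>0$ diverges. When $x^0$ is degenerate, we have not reduced the recurrence condition to a finite test. We have also not characterized the case of two agents.

## Appendix A. Rigid outputs of a single agent

Fix one agent satisfying A2 and A3, and one of its lifts. We drop the index $i$, so $a$, $\mathcal O$ and $\Gamma$ now refer to this agent.

**Lemma A.1.** *The space $\Gamma$ is invariant under differentiation and shifts. There are analytic fields $Z_\gamma$ near $\mathcal O$, linear in $\gamma\in\Gamma$, such that $Z_\gamma(a)$ is the rigid vector with output $\gamma$ and, for all $x$ near $\mathcal O$ and small $u$,*
$$
\partial Z_\gamma\,f+Z_{\dot\gamma}=\mathcal AZ_\gamma,\qquad \mathcal CZ_\gamma=\gamma(0). \tag{12}
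$$
*In particular, (9) holds.*

*Proof.* The rigid vectors form a finite-dimensional space, so one input bound $\|u\|<\delta$ serves for all of them. Shrink $\delta$ so that the trajectories from $a$ stay near $\mathcal O$ on $[0,4T]$. The output of a rigid vector is then independent of the input on all of $[0,4T]$. This follows from F1 for polynomial inputs, and from F2 in general.

For $x$ near $\mathcal O$, let $M(t,x)$ map $\zeta(0)$ to the lift output at time $t$, along the zero-input trajectory from $x$. For any continuous $\gamma$, define
$$
Z_\gamma(x)=\Bigl(\int_0^TM^\top M\,dt\Bigr)^{-1}\int_0^TM^\top\gamma\,dt.
$$
The Gramian is invertible near $\mathcal O$ by A3 and F1, so $Z_\gamma$ is analytic. If a vector at $x$ has zero-input output $\gamma$, it equals $Z_\gamma(x)$.

Start from a rigid vector with output $\gamma$, apply any input with $\|u\|<\delta$, and switch the input off at time $t$. The subsequent output is $S_t\gamma$. Therefore
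$$
\zeta(t)=Z_{S_t\gamma}(x(t)),\qquad0\le t\le3T. \tag{13}
$$

Fix $s\in[T,2T]$. By A3 and the inverse function theorem, for every $(\tau,x)$ near $(s,x^0(s))$ some input with $\|u\|<\delta$ steers $a$ to $x$ in time $\tau$.

In particular, $a$ can be steered back to itself in any time $\tau$ near $T$. At the end of such a loop, $\zeta(\tau)$ is rigid and has output $S_\tau\gamma$. Thus $S_\tau\Gamma\subset\Gamma$ for all $\tau$ near $T$.

The map $S_T$ is injective, so it maps $\Gamma$ onto itself. Differentiating $S_\tau\gamma$ at $\tau=T$ shows that the derivative of $S_T\gamma$ lies in $\Gamma$. Hence $\Gamma$ is invariant under differentiation. Being finite dimensional, it is also invariant under all shifts.

Finally, any $x$ near $\mathcal O$ can be reached from $a$ at some time $s\in[T,2T]$. Start with the rigid vector whose output is $S_{-s}\gamma$, reach $x$, and then apply a small constant input $u$. The right derivative of (13) at time $s$ gives the first identity in (12). The output just after that time gives the second. ∎

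**Lemma A.2.** *Let $v,w\ne0$. If $e^{\lambda t}w$ lies in the complexification of $\Gamma$ for the variational lift, the agent has the linear symmetry $(\lambda,w)$. If $e^{-\lambda t}v$ does so for the adjoint lift, the agent has the linear factor $(\lambda,v)$.*

*Proof.* In the first case, (12) is (6b).

In the second case, regard $\alpha=Z_\gamma^\top$ as a one-form on a connected neighborhood of $\mathcal O$, and write $f_u=f(\cdot,u)$. In terms of the Lie derivative, (12) reads
$$
L_{f_u}\alpha=\lambda\alpha,\qquad\alpha\,\partial_uf=v^\top.
$$
The second identity gives $\alpha f_u=\psi+v^\top u$, where $\psi=\alpha f_0$. With $\Omega=d\alpha$, Cartan's formula gives
$$
\lambda\alpha=\Omega(f_u,\cdot)+d\psi. \tag{14}
$$
Differentiating in $u$ shows that the columns of $\partial_uf$ lie in the kernel of $\Omega$.

We also have $L_{f_0}\Omega=\lambda\Omega$. So $e^{-\lambda t}\Omega(\xi_1,\xi_2)$ is constant for any two variational solutions along a zero-input trajectory. It follows that $e^{-\lambda t}\Omega(\cdot,\xi_2)$ is an adjoint solution, and its output is zero. It vanishes by F1 and the invertibility of the Gramian. Hence $\Omega=0$.

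Now (14) becomes $\lambda\alpha=d\psi$. If $\lambda\ne0$, then $\varphi=\psi/\lambda$ satisfies (6a). If $\lambda=0$, then $\psi$ is constant, and a possibly multivalued primitive of $\alpha$ satisfies (6a). ∎

## Appendix B. Construction of the edge controllers

The following is a periodic version of the signaling construction cited in §1.2. The notation $\Phi$, $\mathcal N$, $\mathcal R$ is that of Step 5 in §3.2.

**Lemma B.1.** *Let A1–A3 hold, and let $(x^*,u^*)$ be an $\varepsilon$-close motion with small $\varepsilon$ and period $T^*\ge2$. If $\Phi|_{\mathcal N}$ and $\Phi^\top|_{\mathcal R^\perp}$ are Schur stable, then some edge controllers (5) have this motion as an internally stable regime and satisfy (8).*

*Proof.* Use only the edges of a spanning tree. Let $\tilde u^*$ be the edge signal that generates $u^*$, and let $\tilde y^*$ be the nominal relative output.

We first design the feedback for the linearization with $d=0$. Call each period a *slot*, let $\xi_k$ be the state at the start of slot $k$, and put $n=\sum_in_i$. With no input, edge $e$ measures a function $H_e\xi_k\in L_2$ during slot $k$. Let $H_e^\dagger$ be the adjoint of this map. A cycle has three stages.

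*Listening.* No input is applied for $n$ slots. By integrating its measurement against fixed weights, edge $e$ stores $H_e^\dagger H_e\Phi^k\xi_0$ for $0\le k<n$. The common kernel of all these data is $\mathcal N$. Together they therefore determine, linearly, the orthogonal projection $\hat\xi_0$ of $\xi_0$ onto $\mathcal N^\perp$.

*Signaling.* Let distinct tree edges $e$ and $e'$ share agent $i$. The response at $e'$ to an input at $e$ is, up to sign, the response of agent $i$. By F3, one unit of time suffices to reach a nonzero state and another to observe it. So some bounded waveform $\rho$ at $e$ has a nonzero response $r$ at $e'$ within one slot.

To send a number $\theta$, all edges stay silent for $n$ slots, and then $e$ applies $\theta\rho$. Let $\eta_0,\dots,\eta_n$ be the measurements of $e'$ in these slots. Let $\sum_k\chi_kz^k$ be the monic characteristic polynomial of $\Phi$. The Cayley–Hamilton theorem removes the free response:
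$$
\sum_{k=0}^n\chi_k\eta_k=\theta r.
$$
Edge $e'$ recovers $\theta$ by taking an inner product with $r$.

Any two tree edges are joined by a chain of adjacent edges. A fixed finite schedule therefore delivers all stored numbers to all edges. If it ends after slot $\ell-1$, then
$$
\xi_\ell=\Phi^\ell(\xi_0-\hat\xi_0)+\xi^\sharp.
$$
Here $\xi^\sharp$ is $\Phi^\ell\hat\xi_0$ plus the effect of the transmissions. It is a linear function of the stored numbers, so every edge can compute it.

*Steering.* Choose finitely many bounded aggregate edge inputs whose one-slot state responses span all such responses. Let $G$ have these responses as columns. The hypothesis on $\mathcal R^\perp$ says that $(\Phi,G)$ is stabilizable. Choose $F$ with $\Phi+GF$ Schur stable.

In slot $\ell+k$, for $0\le k<N$, each edge applies its own component of the input with coefficients $F(\Phi+GF)^k\xi^\sharp$. Then
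$$
\xi_{\ell+N}=\Phi^{\ell+N}(\xi_0-\hat\xi_0)+(\Phi+GF)^N\xi^\sharp.
$$
Since $\xi_0-\hat\xi_0\in\mathcal N$, a large $N$ gives $|\xi_{\ell+N}|\le|\xi_0|/4$ for all $\xi_0$. The edges now clear their memories and repeat. This defines (5) with $\Theta=(\ell+N)T^*$.

Apply these controllers to the nonlinear agents. The edge inputs in a slot depend only on earlier slots, so solutions exist and are unique while the deviations remain small.

Let $\delta_k=|x(k\Theta)-x^*(k\Theta)|$, and let $D_k$ be the integral of $|d|$ over cycle $k$. Within that cycle, Grönwall's inequality gives
$$
|x(t)-x^*(t)|+|\tilde u(t)-\tilde u^*(t)|\le c\delta_k+c\int_{k\Theta}^t|d(s)|\,ds.
$$
Compare the deviation with the undisturbed linear solution from the same initial deviation. For small $\|d\|$, their difference solves the linear closed-loop equations with forcing of $L_1$ norm at most $c(\delta_k^2+D_k)$. Hence
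$$
\delta_{k+1}\le\tfrac14\delta_k+c\delta_k^2+cD_k\le\tfrac12\delta_k+cD_k
$$
when $\delta_k$ is small. For small $\delta_0$ and $\|d\|$, smallness persists by induction. Iterating the last inequality gives (8), and (3) then gives (4). ∎
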